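\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathcal{R}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Kh}{\widehat{K}}

\title{Second-Order Conic Approximations of the Exponential Cone:\\
A Short Proof Using One-Sided Taylor Expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimization models with entropy or likelihood terms are naturally written with
the exponential cone. To make them accessible to mature mixed-integer solvers,
Ye and Xie proved that this cone, with two coordinates restricted to $[1/M,M]$,
has an $\epsilon$-accurate second-order conic (SOC) approximation of size
$O(\log\log M+\sqrt{\log M+\log(1/\epsilon)})$. Their proof, like that of Fawzi,
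Saunderson, and Parrilo for fixed $M$, rests on the error analysis of Gaussian
quadrature. This paper gives a proof that needs one derivative and one
induction. We expand the exponential function at the left endpoint of its
interval, so that all Taylor terms are convex and each costs at most one SOC
constraint. The result is an outer approximation of size
$O(\log\log M+\sqrt{\log(1/\epsilon)})$. Other parameter choices in the same
formulation recover the remaining SOC upper bounds of Ye and Xie and remove
their restriction on the Taylor order.
\end{abstract}

\section{Introduction}

Logistic regression, geometric programming, and relative entropy minimization
can all be modeled with the exponential cone. When such models contain integer
variables, it can pay to replace each exponential cone by a few second-order
conic (SOC) constraints, as the experiments of Ye and Xie \cite{YX} show. The
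theoretical question is how many constraints a given accuracy requires. We give
an elementary proof of their answer.

\subsection{Setting}

We keep the setting of \cite{YX}. For $M>1$, $\R:=[1/M,M]$, and $\alpha\in\RR$,
let
\[
K_{\exp}(\alpha):=\left\{\bm x\in\R^2\times\RR:\
x_3/x_2\le\log(x_1/x_2)+\alpha\right\}.
\]
An \emph{SOC representation} of a set describes it as a projection of the
solution set of finitely many linear constraints and three-dimensional SOC
constraints. Its \emph{size} is the total number of variables and constraints.
For $u,v\ge0$, the inequality $w^2\le uv$ is one SOC constraint, since it can be
written as $\|(2w,u-v)\|_2\le u+v$.

The main result of \cite{YX}, announced in its Section 1.1 and quantified in its
Table 1, is that for every $\epsilon>0$ there is a set $\Kh$ with a small SOC
representation such that
\begin{equation}\label{eq_goal}
K_{\exp}(-\epsilon)\subseteq\Kh\subseteq K_{\exp}(\epsilon).
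\end{equation}
The best size obtained there on the whole domain
\cite[Corollary 2 and Section 2.2]{YX} is
\begin{equation}\label{eq_old}
O\left(\log\log M+\sqrt{\log M+\log(1/\epsilon)}\right).
\end{equation}
Further bounds, called scaling and shifting bounds, apply when \eqref{eq_goal}
is required only near a given approximate solution. We prove all of these size
bounds with a single family of sets $\Kh$. The corresponding bounds for the
hypograph of the logarithm follow by fixing $x_2=1$.

\subsection{Relevant Literature}

One line of work starts from the exponential function. Ben-Tal and Nemirovski
\cite{BNbook,BN} approximated $\exp(x/2^N)$ by a Taylor polynomial of low order
and squared the result $N$ times. For fixed $M$, this has size
$O(\log(1/\epsilon))$. Ye and Xie \cite[Section 3]{YX} analyzed the scheme for
order $2s$ and proposed centering it at an approximate solution. They noted that
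letting $s$ grow with $N$ would give the rate $\sqrt{\log(1/\epsilon)}$.
However, their SOC representation of the Taylor polynomial fails for $s\ge34$,
and they left the general case as a conjecture. Scheiderer \cite{S} proved that
every closed convex semialgebraic subset of the plane is SOC representable. This
supplies a representation, but the theorem does not bound its size.

A second line starts from the logarithm. Fawzi, Saunderson, and Parrilo
\cite{FSP} combined repeated square roots with Gaussian quadrature and obtained
size $O(\sqrt{\log(1/\epsilon)})$ for fixed $M$. Ye and Xie derived
\eqref{eq_old} for the same construction from a general quadrature estimate
\cite[Chapter 19]{T}. Faust and Fawzi \cite{FF} analyzed one-sided
approximations based on Gauss--Radau rules. Glineur \cite{G} proposed a
different route through the arithmetic-geometric mean, which is linked to the
logarithm by elliptic integrals; see \cite[Section 1.2]{FSP}.

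Our proof belongs to the first line. It takes repeated squaring from
\cite{BNbook,BN}, the use of an approximate solution from \cite{YX}, and the
balancing of the order against the number of squarings from \cite{FSP,YX}.
Modeling powers of a nonnegative variable by inequalities $w^2\le uv$ is also
standard (see, e.g., \cite{BNbook,WM}). The step that we have not seen in earlier
work is to move the expansion point to the \emph{left endpoint} of the interval.
The Taylor polynomial then has to be represented only on $\RR_+$, where this is
easy for every order, and the conjecture is no longer needed.

\subsection{Summary of Contributions}

\begin{enumerate}
\item[(i)] We prove \eqref{eq_goal} from first principles, with an outer
approximation and without the term $\log M$ under the square root in
\eqref{eq_old}. The whole proof is in Sections \ref{sec_fun} and
\ref{sec_cone}.
\item[(ii)] We read off the scaling and shifting bounds from the same error
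estimate, for every Taylor order.
\item[(iii)] Independently, we shorten the proofs of the polyhedral bounds in
\cite{YX}.
\end{enumerate}
Table \ref{tab} matches the SOC upper bounds of \cite{YX} with ours.

\begin{table}[htbp]
\centering\small
\caption{SOC Approximation Bounds for the Exponential Cone. Here $\delta$
measures the quality of an approximate solution. The third row counts squarings,
as in \cite{YX}.}\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
Setting & In \cite{YX} & Here & Bound proved here\\
\midrule
Whole domain & Corollaries 1, 2 & Theorem \ref{thm_main}
 & $O(\log\log M+\sqrt{\log(1/\epsilon)})$\\
Shifting, order $1$ & Theorems 3, 5 & Corollary \ref{cor_shift}
 & $O(\log(\delta^2/\epsilon))$\\
Shifting, order $2s$ & Theorems 4, 6 & Corollary \ref{cor_shift}
 & $O(\log(\delta/s)+\log(1/\epsilon)/s)$\\
Scaling & Corollary 3 & Corollary \ref{cor_scale}
 & $O((\log(1-\delta)+\log\epsilon)/\log\delta)$\\
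\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Notation.} Vectors are in bold, $[n]:=\{1,\dots,n\}$ with
$[0]=\emptyset$, and $0^0:=1$. Logarithms without a subscript are natural. Size
bounds are understood up to an additive constant, and $\log\log M$ is read as
$0$ when $M<e$.

\smallskip
\noindent\textbf{Organization.} Section \ref{sec_soc} proves the SOC bounds,
Section \ref{sec_poly} treats polyhedra, and Section \ref{sec_end} concludes.
Appendix \ref{sec_app} records the quadrature argument that our proof replaces.

\section{Approximations Using One-Sided Taylor Expansions}\label{sec_soc}

In this section, $d\ge1$ is an integer and $p(y):=\sum_{j=0}^d y^j/j!$. We
evaluate $p$ only at $y\ge0$.

\subsection{Approximating the Exponential Function}\label{sec_fun}

We first bound the error of $p$ on the logarithmic scale, which is the scale
used in $K_{\exp}(\alpha)$.

\begin{proposition}\label{prop_err}
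For all $y\ge0$, we have $0\le y-\log p(y)\le y^{d+1}/(d+1)!$.
\end{proposition}
\begin{proof}
The function $y-\log p(y)$ vanishes at $0$, and its derivative is
$(p(y)-p'(y))/p(y)=y^d/(d!\,p(y))$. Since $p(y)\ge1$, the derivative lies in
$[0,y^d/d!]$. Integrating gives the claim.
\end{proof}

Next, $d-1$ SOC constraints control all the powers in $p$ at once.

\begin{proposition}\label{prop_pow}
Suppose that $u_0=1$, $u_1,\dots,u_d\ge0$, and $u_j^2\le u_{j-1}u_{j+1}$ for all
$j\in[d-1]$. Then $u_j\ge u_1^j$ for all $j\in[d]$.
\end{proposition}
\begin{proof}
This is clear if $u_1=0$. Otherwise, by induction, every $u_j$ is positive and
the ratios $u_j/u_{j-1}$ are nondecreasing. The first ratio is $u_1$, so the
product of the first $j$ ratios is at least $u_1^j$.
\end{proof}

\subsection{Approximating the Exponential Cone}\label{sec_cone}

Given an interval $[a,b]$ and an integer $N\ge0$, we approximate $e^t$ on
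$[a,b]$ by $e^a p(y)^{2^N}$, where $y=(t-a)/2^N\ge0$. Accordingly, let $\Kh$ be
the set of $\bm x\in\R^2\times\RR$ for which there are nonnegative
$u_0,\dots,u_d$ and $r_0,\dots,r_N$ satisfying
\begin{equation}\label{eq_sys}
\begin{aligned}
&u_0=x_2, && u_j^2\le u_{j-1}u_{j+1},\ \forall j\in[d-1],
 && x_3\le ax_2+2^Nu_1\le bx_2,\\
&r_0=\sum_{j=0}^d\frac{u_j}{j!},\quad && r_{k-1}^2\le x_2r_k,\ \forall k\in[N],
 && e^ar_N\le x_1.
\end{aligned}
\end{equation}
This representation has $N+d-1$ SOC constraints and size $O(N+d)$. Its accuracy
is governed by
\begin{equation}\label{eq_eta}
\eta:=\frac{(b-a)^{d+1}}{2^{Nd}\,(d+1)!}.
\end{equation}

\begin{proposition}\label{prop_cone}
We have $\Kh\subseteq K_{\exp}(\eta)$. Moreover, $\Kh$ contains every
$\bm x\in K_{\exp}(0)$ for which $\log(x_1/x_2)$ or $x_3/x_2$ lies in $[a,b]$.
\end{proposition}
\begin{proof}
All these sets impose the same restriction $x_1,x_2\in\R$. Their other
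conditions are invariant under positive scaling of $(\bm x,\bm u,\bm r)$, so we
may check them with $x_2=1$.

Suppose that \eqref{eq_sys} holds, and let $y:=u_1\in[0,(b-a)/2^N]$. Proposition
\ref{prop_pow} gives $r_0\ge p(y)$, and hence $r_N\ge p(y)^{2^N}$. By
Proposition \ref{prop_err},
\[
\log x_1\ \ge\ a+2^N\log p(y)\ \ge\ a+2^Ny-\frac{2^Ny^{d+1}}{(d+1)!}
\ \ge\ x_3-\eta .
\]

For the second claim, the assumption provides $t\in[a,b]$ with
$x_3\le t\le\log x_1$. Let $y:=(t-a)/2^N$, $u_j:=y^j$, and $r_k:=p(y)^{2^k}$.
The two equations in \eqref{eq_sys} hold, the SOC constraints hold with
equality, and $a+2^Nu_1=t\in[x_3,b]$. Finally, $p(y)\le e^y$ gives
$e^ar_N\le e^t\le x_1$.
\end{proof}

The main theorem follows by choosing the parameters.

\begin{theorem}\label{thm_main}
For any $M>1$ and $\epsilon\in(0,1)$, there is a set $\Kh$ with an SOC
representation of size $O(\log\log M+\sqrt{\log(1/\epsilon)})$ such that
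\[
K_{\exp}(-\epsilon)\subseteq K_{\exp}(0)\subseteq\Kh\subseteq K_{\exp}(\epsilon).
\]
Specifically, with $L:=\max\{1,4\log M\}$, one can use \eqref{eq_sys} with
\[
b=-a=2\log M,\qquad d=\left\lceil\sqrt{\log_2(L/\epsilon)}\right\rceil,\qquad
N=d+\lceil\log_2L\rceil .
\]
\end{theorem}
\begin{proof}
If $x_1,x_2\in\R$, then $\log(x_1/x_2)\in[a,b]$. Thus Proposition
\ref{prop_cone} gives $K_{\exp}(0)\subseteq\Kh\subseteq K_{\exp}(\eta)$, where
\[
\eta\le L\,(L/2^N)^d\le L\,2^{-d^2}\le\epsilon .
\]
The size bound follows from $N+d-1\le\log_2L+2\sqrt{\log_2(L/\epsilon)}+2$.
\end{proof}

For $\epsilon\ge1$, the set constructed for accuracy $1/2$ satisfies
\eqref{eq_goal}.

\subsection{Shifting and Scaling Using Approximate Solutions}

An approximate solution lets us shorten the interval $[a,b]$. We begin with the
case in which an estimate $\hat t$ of $x_3/x_2$ is known.

\begin{corollary}\label{cor_shift}
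Suppose that $\delta,\epsilon>0$, $\hat t\in\RR$, and
$D:=\{\bm x\in\R^2\times\RR:|x_3/x_2-\hat t|\le\delta\}$. Let
$[a,b]=[\hat t-\delta,\hat t+\delta]$, let $d\ge1$ be arbitrary, and let $N\ge0$
satisfy
\[
N\ge\left(1+\frac1d\right)\log_2\frac{2e\delta}{d+1}+\frac1d\log_2\frac1\epsilon .
\]
Then $K_{\exp}(0)\cap D\subseteq\Kh\subseteq K_{\exp}(\epsilon)$.
\end{corollary}
\begin{proof}
Since $n!\ge(n/e)^n$, we have
$\eta\le(2e\delta/(d+1))^{d+1}2^{-Nd}\le\epsilon$. Apply Proposition
\ref{prop_cone}.
\end{proof}

For $d=1$, the condition is $N\ge\log_2(e^2\delta^2/\epsilon)$, which gives the
bound of \cite[Theorem 5]{YX}. For $d=2s$, it gives the bound of
\cite[Theorem 6]{YX}, and the polynomial costs $2s-1$ SOC constraints for every
$s\ge1$. The bounds of \cite[Theorems 3 and 4]{YX}, which assume
$|x_3|\le2M\log M$, are the case $\hat t=0$ and $\delta=2M^2\log M$.

When an estimate $\hat z$ of $x_1/x_2$ is known instead, the bound of
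\cite[Corollary 3]{YX} needs no squaring.

\begin{corollary}\label{cor_scale}
Suppose that $\delta,\epsilon\in(0,1)$, $\hat z>0$, and
$D:=\{\bm x\in\R^2\times\RR:|x_1/(\hat zx_2)-1|\le\delta\}$. Let
\[
a=\log((1-\delta)\hat z),\quad b=\log((1+\delta)\hat z),\quad N=0,\quad
d=1+\left\lceil\frac{3\log(1-\delta)+\log\epsilon}{\log\delta}\right\rceil .
\]
Then $K_{\exp}(0)\cap D\subseteq\Kh\subseteq K_{\exp}(\epsilon)$.
\end{corollary}
\begin{proof}
The power series of the logarithm gives
\[
\gamma:=\frac{b-a}{\delta}=2+\sum_{k\ge1}\frac{2\delta^{2k}}{2k+1}
\le2+\sum_{k\ge1}\frac{\delta^k}{k}=2-\log(1-\delta).
\]
Using $\gamma^{d+1}/(d+1)!\le e^\gamma$ and then $e\delta(1-\delta)\le1$, we
obtain
\[
\eta\le\delta^{d+1}e^\gamma\le\frac{e^2\delta^{d+1}}{1-\delta}
\le\frac{\delta^{d-1}}{(1-\delta)^3}\le\epsilon .
\]
Apply Proposition \ref{prop_cone}.
\end{proof}

\subsection{Comparisons with the Earlier Proofs}

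The proofs of the square-root rate in \cite{FSP,YX} need an integral formula for
the logarithm, a conic representation of its integrand, the existence of
Gaussian rules with positive weights, and estimates of Chebyshev coefficients.
In \cite{YX}, the last step is quoted as a theorem on analytic functions, and
each application requires choosing an ellipse in the complex plane and bounding
the integrand on it. The shifting bounds there need a separate argument with two
sign cases and a decomposition into even powers. Propositions \ref{prop_err} and
\ref{prop_pow} take the place of all these steps.

Our sets differ from the quadrature sets, which retain two advantages. Each
Gaussian node raises the order of approximation by two, whereas each Taylor term
raises it by one. The quadrature construction also extends to matrices
\cite{FSP}. We do not claim that the size in Theorem \ref{thm_main} is optimal,
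and we have not tested \eqref{eq_sys} numerically.

\section{Upper and Lower Bounds for Polyhedral Approximations}\label{sec_poly}

The polyhedral results \cite[Theorems 7 and 8]{YX} also have a short proof. We
keep their geometric spacing of tangents and their counting argument, and we
replace their four-case minimax analysis by an evaluation at a midpoint. We do
not revisit their lower bound for SOC approximations.

\begin{theorem}\label{thm_poly}
Let $\epsilon\in(0,1]$ and $n:=\log(M)/\sqrt\epsilon$. Then $\lceil2n\rceil$
gradient inequalities define a set $P\subseteq\R^2\times\RR$ with
$K_{\exp}(0)\subseteq P\subseteq K_{\exp}(\epsilon)$. Conversely, any polyhedron
satisfying \eqref{eq_goal} needs at least $n/4$ inequalities in the original
space and at least $\log_2(n/4)$ inequalities in an extended space.
\end{theorem}
\begin{proof}
Choose $\lceil2n\rceil$ numbers $t_i$ such that every point of
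$[-2\log M,2\log M]$ is within $\sqrt\epsilon$ of one of them, and impose
$x_3\le(t_i-1)x_2+e^{-t_i}x_1$ for each $i$. With $h_i:=\log(x_1/x_2)-t_i$, this
reads
\[
x_3/x_2\le\log(x_1/x_2)+(e^{h_i}-1-h_i).
\]
The last term is always nonnegative, and it is at most $h_i^2\le\epsilon$ when
$|h_i|\le\sqrt\epsilon$. This proves the first claim.

For the converse, the slice $x_2=1$ of the polyhedron is the hypograph of a
piecewise linear function $g$ on $\R$ with $|g-\log|\le\epsilon$. If $g$ is
affine on $[c,ce^h]$, its value at the midpoint is the average of its values at
the endpoints. Therefore
\[
\log\cosh(h/2)=\log\frac{c+ce^h}{2}-\frac{\log c+\log(ce^h)}{2}\le2\epsilon .
\]
Hence $1+h^2/8\le e^{2\epsilon}\le1+8\epsilon$, so $h\le8\sqrt\epsilon$. The
values of $h$ over all pieces sum to $2\log M$. Thus the slice has at least
$n/4$ edges, each of which needs its own inequality. In the slice $x_2=1$ of an
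extension with $q$ inequalities, these edges lift to distinct nonempty faces, of
which there are at most $2^q$.
\end{proof}

The order in the original space is thus the product of $\log M$ and
$1/\sqrt\epsilon$. It is printed as their sum in \cite[Theorem 8]{YX}; the two
orders agree for fixed $M$.

\section{Conclusion}\label{sec_end}

Expanding the exponential function at the left endpoint of an interval gives
Taylor approximations of every order an SOC representation of linear size. With
repeated squaring, this yields the single error estimate \eqref{eq_eta}, from
which every SOC upper bound in \cite[Table 1]{YX} follows. It would be useful to
compare \eqref{eq_sys} with the quadrature formulations on mixed-integer
instances.

\appendix
\section{The Quadrature Criterion}\label{sec_app}

Theorems 1 and 2 of \cite{YX} are the general tool used there to reach
\eqref{eq_old}: a quadrature estimate quoted from \cite{T}, and its restatement
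for the cone. Nothing above uses them. We include the classical proof
\cite[Chapter 19]{T} for completeness and claim no novelty for it. Let $t_k$ and
$w_k$, $k\in[N]$, be the nodes and weights of the $N$-point Gauss--Legendre rule
on $[-1,1]$. This rule is symmetric, has positive weights, and is exact for
polynomials of degree less than $2N$.

\begin{proposition}
Let $\rho>1$, $B>0$, and $c\in\RR$. Suppose that, for each $x\in[1/M^2,M^2]$,
the function $\phi(\cdot,x)$ is real on $[-1,1]$, is analytic on and inside the
ellipse $\{(z+z^{-1})/2:|z|=\rho\}$, has modulus at most $B$ on the ellipse, and
satisfies $\int_{-1}^1\phi(t,x)\,dt=\log x+c$. Then, for these $x$,
\[
\Big|\log x+c-\sum_{k\in[N]}w_k\phi(t_k,x)\Big|
\le\frac{64B\rho^{-2N}}{15(1-\rho^{-2})}.
\]
Once the right side is at most $\epsilon$, the set of
$\bm x\in\R^2\times\RR$ with $x_3/x_2+c\le\sum_kw_k\phi(t_k,x_1/x_2)$ satisfies
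\eqref{eq_goal}.
\end{proposition}
\begin{proof}
The Laurent coefficients of $\phi((z+z^{-1})/2,x)$ satisfy $c_j=c_{-j}$ by
symmetry and $|c_j|\le B\rho^{-j}$ by Cauchy's estimate. Thus
$\phi(t,x)=c_0+2\sum_{j\ge1}c_jT_j(t)$ uniformly on $[-1,1]$, where
$T_j(\cos\theta)=\cos j\theta$. The rule is exact for $T_j$ if $j<2N$ or $j$ is
odd. For even $j\ge4$, its error is at most
$\sum_kw_k+|\int_{-1}^1T_j|=2+2/(j^2-1)\le32/15$. In the remaining case, $j=2$
and $N=1$, the error is $4/3$. Summing over even $j\ge2N$ gives the estimate,
and setting $x=x_1/x_2$ gives the inclusions.
\end{proof}

In \cite{YX}, analyticity is left implicit, and the denominator contains
$\rho^2-1$, which corresponds to $N+1$ nodes.

\end{document}
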